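# Quasivariational Inequalities of Nonassociated Mohr–Coulomb Plasticity: Stress Solutions without Compactness or Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary and evolutionary quasivariational inequalities for the stress in a perfectly plastic Mohr–Coulomb body whose dilatancy angle is positive and smaller than its friction angle. Under a safe load condition, and for strictly admissible initial stresses, we prove that both have solutions on every bounded domain in dimension $n\ge2$. The constraint is not mollified, and no compactness or smallness is assumed. The solution of each associated problem with an intermediate friction angle, for which the data remain safe, is an $L^2$ limit of these solutions. For steady flow we also construct solutions with integrable strain rate which satisfy the flow rule almost everywhere. They show that Radenkovic's lower bound for the collapse load is sharp for homogeneous loads.

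## 1. Introduction

Quasivariational inequalities describe equilibria whose constraints depend on the unknown state. Elastoplasticity is one of their main sources. In the standard model of soil and rock, the plastic flow is not normal to the yield surface, and Laborde [10] observed that such a law is a normality rule for a convex set which moves with the stress.

In 2000, Cho, He, Cao and Huang [4], motivated by an elastoplasticity problem in stress space, solved a class of implicit quasivariational inequalities without compactness. They assumed that the projection onto the moving set is Lipschitz in the state, with a small constant. The permitted constant was later enlarged [14, 19]. Other existence theorems, including those for evolution problems [9, 16], rest on compactness or on a contraction. For the nonassociated Mohr–Coulomb law the projection need not even be continuous in the state (Corollary 4.3).

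In 2012, Babadjian, Francfort and Mora [2] obtained a nonassociated evolution after capping the yield surface, mollifying the stress in the constraint and rescaling time. Later, Francfort and Mora [8] avoided the rescaling by mollifying in space and time. To our knowledge, there is no general existence theorem for the unregularized problem. As for collapse loads, Radenkovic [15] showed in 1961 that they lie between those of two associated materials, whose friction angles are the dilatancy angle and the true friction angle. A single shear band accounts for only part of this gap [7, 18].

In this paper, we solve the unregularized stress problem under a safe load condition, for any positive dilatancy angle below the friction angle. Our algorithm solves a sequence of associated problems, lowering the friction each time on a family of thin nested layers. The same layers give collapse states with integrable strain rates for all homogeneous loads strictly between Radenkovic's bounds.

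That a thin band may carry a tangential stress different from its surroundings is classical [7, 18]. The nesting of the layers is related to the laminates of Milton and Cherkaev [11] and of Conti, Faraco and Maggi [5]. Localized waves and their iteration are tools of convex integration [6, 13].

## 2. Preliminaries

Let $n\ge2$, and let $\mathbb S$ be the space of symmetric $n\times n$ matrices, with inner product $\sigma:\tau$ and norm $|\sigma|$. We write $\sigma_{\max},\sigma_{\min}$ for the extreme eigenvalues, $\xi\odot\zeta$ for the symmetric part of $\xi\otimes\zeta$, and $Eu$ for the symmetric gradient. For $0<s<1$ put

$$M_s=\{(1+s)\,e\otimes e-(1-s)\,e'\otimes e' : e,e'\text{ orthonormal}\},$$

$$G_s(\sigma)=\max_{m\in M_s}m:\sigma=(1+s)\sigma_{\max}-(1-s)\sigma_{\min},\qquad C_s=\{G_s\le0\}.$$

Each $m\in M_s$ has $|m|\le2$ and $\operatorname{tr}m=2s$. Thus $G_s$ is sublinear and 2-Lipschitz. The matrices in $C_s$ are negative semidefinite. For $s\le s'$, the formula for $G_s$ gives

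$$G_{s'}\le\frac{s'}{s}G_s\ \text{ on }\mathbb S,\qquad G_{s'}(\sigma)\le G_s(\sigma)-\frac{s'-s}{\sqrt n}|\sigma|\ \text{ on }C_s.\tag{2.1}$$

Let $\Omega\subset\mathbb R^n$ be bounded and open, and let $H=L^2(\Omega;\mathbb S)$. Denote by $Z_0(U)$ the divergence-free fields in $C_c^\infty(U;\mathbb S)$. Let $Z$ be any closed subspace of $H$ which contains $Z_0(\Omega)$ and consists of divergence-free fields. Its choice encodes the boundary conditions.

Let $\hat\sigma:[0,1]\to C(\bar\Omega;\mathbb S)$ be Lipschitz, and let $K:\mathbb S\to2^{\mathbb S}$. Define

$$\mathbf K(t,\sigma)=\{\tau\in\hat\sigma(t)+Z:\ \tau(x)\in K(\sigma(x))\text{ a.e.}\}.$$

Let $A$ be a bounded, self-adjoint, coercive operator on $H$, let $f\in L^2(0,1;H)$, and let $\sigma_{\rm in}\in\hat\sigma(0)+Z$. We consider the following problem.

Find $\sigma\in H^1(0,1;H)$ such that $\sigma(0)=\sigma_{\rm in}$ and, for almost every $t$,

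$$\sigma(t)\in\mathbf K(t,\sigma(t)),\qquad\langle A\dot\sigma(t)-f(t),\tau-\sigma(t)\rangle\ge0\quad\text{for all }\tau\in\mathbf K(t,\sigma(t)).\tag{2.2}$$

In the stationary problem, $\hat\sigma$ and $f$ do not depend on $t$, and $T:H\to H$ is strongly monotone and Lipschitz. We seek $\sigma\in H$ such that

$$\sigma\in\mathbf K(\sigma),\qquad\langle T\sigma-f,\tau-\sigma\rangle\ge0\quad\text{for all }\tau\in\mathbf K(\sigma).\tag{2.3}$$

We use two assumptions.

**(A1)** There are $0<a<b<1$ and $L\ge1$ such that, for every $\sigma\in C_b$, we have $\sigma\in K(\sigma)$ and $G_a\le L|\sigma|$ on $K(\sigma)$.

**(A2)** There is $c\in[a,b)$ such that $G_c(\hat\sigma)<0$ on $[0,1]\times\bar\Omega$ and, for (2.2), $G_c(\sigma_{\rm in})\le0$ a.e.

If $\sigma_{\rm in}=\hat\sigma(0)$, then (A2) is just the safe load condition $G_b(\hat\sigma)<0$.

**Example 2.1.** Consider a Mohr–Coulomb material with friction angle $\phi$ and dilatancy angle $\psi$, where $0<\psi<\phi<\pi/2$. Put $a=\sin\psi$ and $b=\sin\phi$, and measure stresses from the vertex of the yield cone. If $v$ is the velocity, the plastic strain rate $q=Ev-A\dot\sigma$ obeys the flow rule

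$$G_b(\sigma)\le0,\qquad q\in\lambda\,\partial G_a(\sigma),\qquad\lambda\ge0,\qquad\lambda G_b(\sigma)=0.\tag{2.4}$$

Equivalently, $\sigma\in K(\sigma)$ and $q$ is normal at $\sigma$ to

$$K(\sigma)=\{\tau:G_a(\tau)\le G_a(\sigma)-G_b(\sigma)\}=C_a-\frac{b-a}{2a}(\sigma_{\max}+\sigma_{\min})I.\tag{2.5}$$

Let $\hat\sigma(t)$ equilibrate the applied forces, and let $Z$ be the space of self-equilibrated stresses for displacement, traction or mixed boundary conditions. Let $f=E\dot w$, where $w$ extends the prescribed displacement. Eliminating $v$ by the principle of virtual work gives (2.2). The holonomic law, with a hyperelastic response $T$, gives (2.3).

**Special cases of (A1).**

(I) The mapping (2.5) satisfies (A1) with $L=2$. At each point it is a Lipschitz translate of a fixed set, as in [4, Remark 4.1].

(II) In the first formula of (2.5), $G_b$ may be replaced by any yield function $F$, convex or not, such that $-L'|\sigma|\le F(\sigma)\le0$ on $C_b$ for some $L'$.

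(III) For the Drucker–Prager law, $K(\sigma)=\{\tau:G(\tau)\le G(\sigma)-F(\sigma)\}$. Here $F=|\sigma_D|+\beta\operatorname{tr}\sigma$ and $G=|\sigma_D|+\alpha\operatorname{tr}\sigma$, with $0<\alpha<\beta$ and $\sigma_D$ the deviator. Then (A1) holds if $\{G\le0\}\subset C_a$ and $C_b\subset\{F\le0\}$ for some $a<b$. For given $\beta$, this is so for all small $\alpha$.

## 3. Iterative Algorithms

In this section we assume (A2) and construct an algorithm for (2.2). Put $\mathcal H=L^2(0,1;H)$ and $\mathcal Z=L^2(0,1;Z)$. A *profile* is a continuous function $\theta:\bar\Omega\to[c,b]$. Let

$$\mathcal C_\theta=\{\sigma\in\hat\sigma+\mathcal Z:\ G_{\theta(x)}(\sigma(t,x))\le0\text{ a.e.}\}.$$

Let $\mathcal C^\circ_\theta$ consist of those fields in $\mathcal C_\theta$ which are continuous on $[0,1]\times\Omega$ and satisfy the strict inequality everywhere on that set. We call $\theta$ *regular* if $\min\theta>c$ and the union of the sets $\mathcal C_{\theta-s}$, for small $s>0$, is dense in $\mathcal C_\theta$.

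**Lemma 3.1** (Moreau [12]). *Let $C(t)$ be nonempty closed convex subsets of a Hilbert space. Suppose that the Hausdorff distance between $C(t)$ and $C(t')$ is at most $\int_t^{t'}g$ for $t\le t'$, where $g\in L^1$. Then $-\dot y\in N_{C(t)}(y)$ has a unique absolutely continuous solution for each initial value in $C(0)$, and $\|\dot y\|\le g$ a.e.*

**Lemma 3.2.** *For each profile $\theta$ there is a unique $\sigma^\theta\in\mathcal C_\theta\cap H^1(0,1;H)$ with $\sigma^\theta(0)=\sigma_{\rm in}$ such that $\nu^\theta=f-A\dot\sigma^\theta$ satisfies*

$$\langle\nu^\theta,\tau-\sigma^\theta\rangle_{\mathcal H}\le0\quad\text{for all }\tau\in\mathcal C_\theta.\tag{3.1}$$

*There is a constant $M$, independent of the profiles, such that $\|\nu^\theta\|_{\mathcal H}\le M$ and*

$$\sup_t\|\sigma^\theta(t)-\sigma^{\theta'}(t)\|^2\le M\operatorname{dist}_{\mathcal H}(\sigma^\theta,\mathcal C_{\theta'})\quad\text{whenever }\theta'\le\theta.\tag{3.2}$$

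*For constant profiles, $\sigma^{d'}\to\sigma^d$ in $C([0,1];H)$ as $d'\downarrow d$.*

*Proof.* Let $G_c(\hat\sigma)\le-\delta<0$, and let $\ell$ be the Lipschitz constant of $\hat\sigma$. Put

$$C(t)=\{\hat\sigma(t)+z:\ z\in Z,\ \|z\|\le R,\ G_\theta(\hat\sigma(t)+z)\le0\}.$$

If $\hat\sigma(t)+z\in C(t)$ and $h=2\ell|t-t'|/\delta\le1$, then $\hat\sigma(t')+(1-h)z\in C(t')$. So $C(t)$ is Hausdorff Lipschitz, uniformly in $\theta$. Apply Lemma 3.1 to $C(t)-\int_0^tA^{-1}f$, with the inner product $\langle A\cdot,\cdot\rangle$. Testing with $\hat\sigma(t)$ bounds $\|\sigma(t)-\hat\sigma(t)\|$ independently of $R$ and $\theta$. For a fixed larger $R$ the norm constraint is inactive. This gives (3.1) and the bound on $\nu^\theta$.

Inequality (3.1) also holds on each interval $(0,t)$. Since $\sigma^{\theta'}\in\mathcal C_\theta$, the difference $w=\sigma^\theta-\sigma^{\theta'}$ satisfies

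$$\tfrac12\langle Aw(t),w(t)\rangle=\int_0^t\langle\nu^{\theta'}-\nu^\theta,w\rangle\le\int_0^t\langle\nu^{\theta'},\sigma^\theta-\sigma^{\theta'}\rangle.\tag{3.3}$$

For $\rho\in\mathcal C_{\theta'}$, the last term is at most $\int_0^t\langle\nu^{\theta'},\sigma^\theta-\rho\rangle$. This proves (3.2) and uniqueness.

Finally, take $\theta=d'$ and $\theta'=d$. Every weak cluster point of $\sigma^{d'}$ lies in $\mathcal C_d$, so the last term of (3.3) has nonpositive upper limit. The convergence is uniform in $t$ by equicontinuity. ∎

We shall use the operator

$$\mathcal D\Psi=\Delta\Psi+(\operatorname{div}\operatorname{div}\Psi)I-2E(\operatorname{div}\Psi).$$

For every $\mathbb S$-valued $\Psi$, the field $\mathcal D\Psi$ is symmetric and divergence-free. If $\operatorname{div}\Psi=0$, then $\mathcal D\Psi=\Delta\Psi$.

**Lemma 3.3.** *Let $\theta$ be a profile and let $0<s<\min\theta-c$.*

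(i) *Except for countably many $s$, the profile $\theta-s$ is regular.*

(ii) *$\mathcal C_{\theta-s}$ is contained in the closure of $\mathcal C_\theta^\circ$.*

*Proof.* (i) For $\rho$ in a countable dense subset of $\mathcal H$, the function $s\mapsto\operatorname{dist}(\rho,\mathcal C_{\theta-s})$ is monotone. At each common point of continuity of these functions, $\theta-s$ is regular.

(ii) Let $\hat\sigma+z\in\mathcal C_{\theta-s}$. Multiply $z$ by a constant slightly less than 1, extend it by zero in time, and mollify in time. Thus we may assume that $z\in C([0,1];Z)$ and $G_{\theta-s}(\hat\sigma+z)\le-4\delta$ for some $\delta>0$.

Let $\varepsilon<1/4$ and $\varepsilon_i=2^{-i}\varepsilon$ for $i\ge0$. Let $\phi_i$ be the standard radial mollifier of radius $\varepsilon_i$. By Newton's theorem, $\phi_i-\phi_{i+1}=\Delta k_i$ with $k_i$ smooth and supported in the ball of radius $\varepsilon_i$. By scaling, $|k_i|+\varepsilon_i|\nabla k_i|\le C\varepsilon_i^{2-n}$.

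Choose cutoffs $0\le\chi_i\le1$ supported where $\operatorname{dist}(x,\partial\Omega)>2^{-i-1}$, equal to 1 where this distance is at least $2^{-i}$, and with $|D^l\chi_i|\le C2^{il}$ for $l\le2$. Put

$$\tilde z=z+\sum_{i\ge0}\mathcal D\big(\chi_i\,(k_i*z)\big).$$

Given $x$, let $i\ge0$ be least with $\operatorname{dist}(x,\partial\Omega)>2^{-i-1}$. The series telescopes almost everywhere to the continuous field

$$\tilde z=\chi_i\,\phi_i*z+(1-\chi_i)\,\phi_{i+1}*z+r,\qquad|r(t,x)|\le C\varepsilon\,\varepsilon_i^{-n}\int_{B(x,\varepsilon_i)}|z(t,\cdot)|.$$

The partial sums are dominated by a multiple of the spatial maximal function of $z$. Hence $\tilde z\in\mathcal Z$, and $\tilde z\to z$ in $\mathcal H$ as $\varepsilon\to0$.

Fix $(t,x)$. On $B(x,2\varepsilon_i)$ the field $y=z(t,\cdot)+\hat\sigma(t,x)$ is divergence-free. For small $\varepsilon$, independent of $(t,x)$, it satisfies $G_{\theta(x)-s/2}(y)\le-2\delta$. In particular $-y\ge\kappa|y|I$, where $\kappa=\kappa(n,b)>0$.

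Such a field is doubling (compare [3]). To see this, rescale $B(x,\varepsilon_i)$ to the unit ball and take $\Phi(X)=(4-|X|^2)_+^p$. For large $p=p(n,b)$,

$$-y:D^2\Phi\ge(4-|X|^2)^{p-2}|y|\quad\text{on }\tfrac14\le|X|<2.$$

Since $\int y:D^2\Phi=0$, we get $\int_{B_1}|y|\le C\int_{B_{1/4}}|y|$.

Now $(\hat\sigma+\tilde z)(t,x)=\bar y+r$, where $\bar y$ is a weighted average of $y$. Its weight is at least $C^{-1}\varepsilon_i^{-n}$ on $B(x,\varepsilon_i/4)$. Since $|y|\le-\operatorname{tr}y$, doubling gives $|r|\le C\varepsilon(1+|\bar y|)$. By convexity and (2.1),

$$G_{\theta(x)}(\bar y+r)\le-2\delta-\frac{s|\bar y|}{2\sqrt n}+2C\varepsilon(1+|\bar y|)<0$$

for small $\varepsilon$. ∎

**Lemma 3.4.** *Let $U$ be bounded and open, and let $\xi\ne0$, $0<p<1$ and $\delta>0$. There are $\beta\in C_c^\infty(U)$ with $-p\le\beta\le1-p$, and open sets $U^\pm\subset U$, with the following properties.*

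(i) *$\beta=1-p$ on $U^+$ and $\beta=-p$ on $U^-$. Also $|U^+|\ge p|U|-\delta$ and $|U^-|\ge(1-p)|U|-\delta$.*

(ii) *For each $\zeta\in\mathbb R^n$ there is $u\in C_c^\infty(U;\mathbb R^n)$ with $|Eu-\beta\,\xi\odot\zeta|\le\delta|\zeta|$.*

(iii) *For each $\tau\in V_\xi:=\{\tau\in\mathbb S:\tau\xi=0\}$ there is $z\in Z_0(U)$, linear in $\tau$, with $|z-\beta\tau|\le\delta|\tau|$.*

*Proof.* Let $h$ be a slight mollification of the 1-periodic function equal to $1-p$ on $(0,p)$ and to $-p$ on $(p,1)$. Let $g$ be periodic with $g''=h$. Let $\chi$ be a cutoff equal to 1 on an open subset of $U$ of nearly full measure. For large $j$ take

$$\beta=\chi\,h(jx\cdot\xi),\qquad u=j^{-1}\chi\,g'(jx\cdot\xi)\,\zeta,\qquad z=j^{-2}|\xi|^{-2}\,\mathcal D\big(\chi\,g(jx\cdot\xi)\,\tau\big).$$

The field $g(jx\cdot\xi)\tau$ is divergence-free, and all terms containing derivatives of $\chi$ are $O(1/j)$. ∎

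The next lemma is the central one. It produces a small set on which a given stress can be made nearly hydrostatic, but which still detects the work of every equilibrated stress along $m$.

**Lemma 3.5.** *Let $m\in M_s$ and put $P\sigma=\frac{m:\sigma}{2s}I$. Let $U$ be bounded and open, and let $\varepsilon>0$. There are compact sets $B\subset N\subset U$ with $|N|\le\varepsilon$, and a linear mapping $S:\mathbb S\to Z_0(U)$, with the following properties.*

(i) *The matrix $\sigma+(S\sigma)(x)$ lies within $\varepsilon|\sigma|$ of $\sigma$ if $x\notin N$, of the segment $[\sigma,P\sigma]$ if $x\in N$, and of $P\sigma$ if $x\in B$.*

(ii) *If $z\in L^2(U;\mathbb S)$ is divergence-free and $m:z\le0$ a.e. on $B$, then $\int_Um:z\le\varepsilon\|z\|_{L^2(U)}$.*

*Proof.* We have $m=\xi\odot\zeta$ with the independent vectors

$$\xi=\sqrt{1+s}\,e+\sqrt{1-s}\,e',\qquad\zeta=\sqrt{1+s}\,e-\sqrt{1-s}\,e'.$$

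The orthogonal complement of $V_\xi+V_\zeta$ is $(\xi\odot\mathbb R^n)\cap(\zeta\odot\mathbb R^n)=\mathbb Rm$. Hence

$$V_\xi+V_\zeta=m^\perp.\tag{3.4}$$

Since $m:(P\sigma-\sigma)=0$, we can write $P\sigma-\sigma=L'\sigma+L''\sigma$ with linear mappings $L':\mathbb S\to V_\xi$ and $L'':\mathbb S\to V_\zeta$.

Fix a large integer $l$, then a small $p$, then a small $\delta$. Put $U_0=U$. For $i=1,\dots,2l$, apply Lemma 3.4 in $U_{i-1}$ and set $U_i=U_{i-1}^+$. For odd $i$ use the direction $\xi$ and $\tau=L'\sigma/l$. For even $i$ use the direction $\zeta$ and $\tau=L''\sigma/l$. Let $S\sigma$ be the sum of the resulting fields $z$, and put

$$N=\operatorname{supp}\beta_1\setminus U_0^-,\qquad B=\overline{U_{2l}}.$$

Then $|N|\le p|U|+\delta$, and $S\sigma=O(p+\delta)|\sigma|$ off $N$. If $i$ is the largest index with $x\in U_i$, then

$$(S\sigma)(x)=\frac{i}{2l}(P\sigma-\sigma)+O(l^{-1}+p+\delta)|\sigma|,$$

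with constants depending only on $m$. This proves (i).

In either direction, Lemma 3.4 gives $u_i\in C_c^\infty(U_{i-1};\mathbb R^n)$ with $Eu_i=\beta_im+O(\delta)$. Also $\beta_i=1_{U_i}-p$ on $U_{i-1}$, outside a set of measure at most $2\delta$. The identity $\int z:Eu_i=0$ therefore yields

$$\Big|\int_{U_i}m:z-p\int_{U_{i-1}}m:z\Big|\le C\sqrt\delta\,\|z\|_{L^2(U)}.$$

Iterating, and using $\int_{U_{2l}}m:z\le0$, we get $\int_Um:z\le2lCp^{-2l}\sqrt\delta\,\|z\|_{L^2(U)}$. Since $\delta$ is chosen last, (ii) follows. ∎

**Lemma 3.6.** *Let $\theta$ be a profile and let $\rho\in\mathcal C_\theta^\circ$. There are compact sets $B_j\subset\Omega$ and fields $\rho_j\in\mathcal C_\theta^\circ$ with the following properties.*

(i) *$\rho_j\to\rho$ in $\mathcal H$, each $\rho_j$ equals $\rho$ outside a compact subset of $\Omega$, and $G_c(\rho_j)<0$ on $[0,1]\times B_j$.*

(ii) *Suppose that $\tau_j\in\hat\sigma+\mathcal Z$ and $G_\theta(\tau_j)\le0$ a.e. on $(0,1)\times B_j$. If a subsequence of $\tau_j$ converges weakly to $\tau$, then $\tau\in\mathcal C_\theta$.*

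*Proof.* Let $(e_i,e_i')$ be a dense sequence of orthonormal pairs. Fix $j$. Choose finitely many disjoint open cubes $Q\Subset\Omega$, of diameter at most $1/j$, which cover $\Omega$ up to measure $1/j$. On their closures, $G_\theta(\rho)\le-2\delta$ for some $\delta>0$. Subdivide them so that $\rho(t,\cdot)$ oscillates by at most $c\delta/8$ on each.

Let $x_Q$ maximize $\theta$ on $\bar Q$, and put $\rho_Q(t)=\rho(t,x_Q)$. Let $m_{Q,i}\in M_{\theta(x_Q)}$ correspond to $(e_i,e_i')$. For $i=1,\dots,j$ in turn, apply Lemma 3.5 to $m_{Q,i}$ in the open set $Q\setminus\bigcup_{h<i}N_{Q,h}$, with a small $\varepsilon$. Put

$$B_j=\bigcup_{Q,i}B_{Q,i},\qquad\rho_j(t)=\rho(t)+\sum_{Q,i}S_{Q,i}\,\rho_Q(t).$$

Since $m_{Q,i}:\rho_Q\le-2\delta$, we have $G_s(P_{Q,i}\rho_Q)\le-c\delta$ for all $s\ge c$. Hence $G_{\theta(x)}\le-c\delta$ on the segment $[\rho_Q,P_{Q,i}\rho_Q]$ for every $x\in Q$.

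The sets $N_{Q,i}$ are disjoint. So, for small $\varepsilon$ and $x\in Q$, the value $\rho_j(t,x)$ lies within $c\delta/4$ of one of these segments, and within $c\delta/4$ of $P_{Q,i}\rho_Q$ if $x\in B_{Q,i}$. This gives both strict inequalities. For small $\varepsilon$ we also have $\|\rho_j-\rho\|_{\mathcal H}\le1/j$, which proves (i).

For (ii), let $\omega_j\to0$ bound the oscillation of $\hat\sigma(t,\cdot)$ on the cubes. On $Q$ put

$$\tilde\tau_j=\tau_j-\hat\sigma+\hat\sigma(t,x_Q)-(\omega_j/c)I.$$

This field is divergence-free in $Q$. On $B_{Q,i}$ we have $m_{Q,i}:\tilde\tau_j\le m_{Q,i}:\tau_j\le0$, because $\theta\le\theta(x_Q)$. By Lemma 3.5(ii), for almost every $t$,

$$\int_Qm_{Q,i}:\tilde\tau_j\le\big(\varepsilon+2\sqrt{j\varepsilon}\big)\|\tilde\tau_j\|_{L^2(Q)}\le j^{-1}|Q|^{1/2}\|\tilde\tau_j\|_{L^2(Q)},$$

provided that $\varepsilon$ was taken small enough.

Multiply by $\varphi(t,x_Q)$, where $\varphi\ge0$ is continuous on $[0,1]\times\bar\Omega$. Sum over $Q$, integrate in $t$, and pass to the limit with $i$ fixed. We obtain

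$$\iint\varphi\,\big((1+\theta)e_i\otimes e_i-(1-\theta)e_i'\otimes e_i'\big):\tau\le0.$$

As $\varphi$ and $i$ are arbitrary, $G_\theta(\tau)\le0$ a.e. ∎

These lemmas lead to the following algorithm.

**Algorithm 3.1.** Choose a regular constant profile $\theta_0=d\in(c,b)$ and $0<\eta_0\le(d-c)/4$. Put $\eta_k=2^{-k}\eta_0$. Given a regular profile $\theta_k\ge c+4\eta_k$, proceed as follows.

1. Put $\sigma_k=\sigma^{\theta_k}$ and $\nu_k=\nu^{\theta_k}$. By regularity and Lemma 3.3(ii), choose $s_0>0$ and $\rho\in\mathcal C^\circ_{\theta_k-s_0}$ with $\|\rho-\sigma_k\|_{\mathcal H}<\eta_k^4$.

2. Apply Lemma 3.6 to $\theta_k$ and $\rho$. Take $j$ so large that $\|\rho_j-\sigma_k\|_{\mathcal H}<\eta_k^4$ and that $B^k:=B_j$ has the following property: if $\tau\in\hat\sigma+\mathcal Z$, $\|\tau\|_{\mathcal H}\le k$ and $G_{\theta_k}(\tau)\le0$ a.e. on $(0,1)\times B^k$, then
$$\langle\nu_k,\tau-\sigma_k\rangle_{\mathcal H}\le\eta_k^2.\tag{3.5}$$

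3. Choose $\chi\in C_c(\Omega;[0,1])$ equal to 1 on $B^k$ and supported in $\{x:\max_tG_c(\rho_j(t,x))<0\}$. Put
$$\theta_{k+1}=\theta_k-\eta_k\chi-s,$$
where $0<s<\eta_k$ is chosen so that $\theta_{k+1}$ is regular and $\rho_j\in\mathcal C_{\theta_{k+1}}$.

**Remark 3.7.** These choices are possible. If (3.5) failed for infinitely many $j$, Lemma 3.6(ii) would give a weak limit in $\mathcal C_{\theta_k}$ which violates (3.1). In Step 3, $G_{\theta_k-\eta_k\chi}(\rho_j)$ is bounded above by a negative constant on each compact subset of $\Omega$. Outside a suitable compact set, $\chi=0$ and $\rho_j=\rho$. So $\rho_j\in\mathcal C_{\theta_{k+1}}$ for all small $s$, and Lemma 3.3(i) applies. Finally, $\theta_{k+1}\ge c+4\eta_{k+1}$.

## 4. Existence and Convergence Theorems

We first show that the algorithm converges to a solution of (2.2). Note that $\sigma^d$ is the stress in the associated material with friction angle $\arcsin d$.

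**Theorem 4.1.** *Assume (A1) and (A2). The sequence $\sigma_k$ of Algorithm 3.1 converges, in $C([0,1];H)$ and weakly in $H^1(0,1;H)$, to a solution of (2.2). Moreover, for every $d\in[c,b)$, the field $\sigma^d$ is a limit in $C([0,1];H)$ of solutions of (2.2).*

*Proof.* By construction, $\operatorname{dist}(\sigma_k,\mathcal C_{\theta_{k+1}})<\eta_k^4$. So (3.2) shows that $\sigma_k$ converges to some $\sigma$, with

$$\sup_t\|\sigma(t)-\sigma_k(t)\|\le2\sqrt M\,\eta_k^2.\tag{4.1}$$

By Lemma 3.2, $\sigma\in H^1(0,1;H)$ and $\nu_k\rightharpoonup\nu:=f-A\dot\sigma$ in $\mathcal H$. The sets $\mathcal C_{\theta_k}$ are closed and decreasing, so $\sigma$ belongs to all of them. In particular $\sigma\in C_b$ a.e., and $\sigma\in K(\sigma)$ a.e. by (A1).

Let $\tau\in\hat\sigma+\mathcal Z$ satisfy $G_a(\tau)\le L|\sigma|$ a.e. On $B^k$ we have $\theta_{k+1}\le\theta_k-\eta_k$. Hence (2.1) gives, almost everywhere on $(0,1)\times B^k$,

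$$G_{\theta_k}(\sigma)\le-\frac{\eta_k}{\sqrt n}|\sigma|,\qquad G_{\theta_k}(\tau)\le\frac La|\sigma|.$$

Put $\lambda_k=a\eta_k/(2L\sqrt n)\le1/2$. By convexity, $G_{\theta_k}(\sigma+\lambda_k(\tau-\sigma))\le0$ on the same set. For large $k$ we may apply (3.5) to this field. Together with (4.1), this gives

$$\lambda_k\langle\nu_k,\tau-\sigma\rangle_{\mathcal H}\le\eta_k^2+\langle\nu_k,\sigma_k-\sigma\rangle_{\mathcal H}\le(1+2M^{3/2})\,\eta_k^2.$$

Dividing by $\lambda_k$ and letting $k\to\infty$, we obtain

$$\langle\nu,\tau-\sigma\rangle_{\mathcal H}\le0.\tag{4.2}$$

It remains to localize in time. The closed convex sets

$$D(t)=\{\tau\in\hat\sigma(t)+Z:\ G_a(\tau)\le L|\sigma(t)|\text{ a.e.}\}$$

contain $\mathbf K(t,\sigma(t))$ and have a closed graph. Thus $\tau(t)=P_{D(t)}(\sigma(t)+\nu(t))$ is measurable [1, Chapter 8]. Since $\sigma(t)\in D(t)$, the projection inequality gives

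$$\|\tau(t)-\sigma(t)\|^2\le\langle\nu(t),\tau(t)-\sigma(t)\rangle.$$

So $\tau\in\mathcal H$, and (4.2) forces $\tau=\sigma$. Hence $\nu(t)$ is normal to $D(t)$ at $\sigma(t)$ for almost every $t$, which implies (2.2).

By (4.1), $\sigma$ lies within $2\sqrt M\eta_0^2$ of $\sigma^d$, and $\eta_0$ is arbitrarily small. This proves the last assertion for regular $d$. Every $d\in[c,b)$ is a decreasing limit of regular constants, so Lemma 3.2 completes the proof. ∎

The same argument gives the following results.

**Theorem 4.2.** *Assume (A1) and (A2), and let $T$ be strongly monotone and Lipschitz. Then (2.3) has a solution for every $f\in H$. For each $d\in[c,b)$, the solution $\sigma^d$ of (2.3) with $K\equiv C_d$ is a limit in $H$ of solutions of (2.3).*

*Proof.* Omit the variable $t$ throughout. Let $\sigma^\theta$ be the fixed point of $\sigma\mapsto P_{\mathcal C_\theta}(\sigma-r(T\sigma-f))$, which is a contraction for small $r>0$. Put $\nu^\theta=f-T\sigma^\theta$. Then (3.1) holds, and testing with $\hat\sigma$ bounds $\nu^\theta$ uniformly. If $\alpha$ is the monotonicity constant, (3.3) is replaced by

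$$\alpha\|\sigma^\theta-\sigma^{\theta'}\|^2\le\langle\nu^{\theta'},\sigma^\theta-\sigma^{\theta'}\rangle.$$

So the conclusions of Lemma 3.2 hold. The rest is unchanged, with $\nu_k\to f-T\sigma$. ∎

**Corollary 4.3.** *Let $K$ be given by (2.5), with any $0<a<b<1$, and let $Z$ be the space of all divergence-free fields in $H$. There are constant data for which (2.2) has infinitely many solutions. There is a constant $f$ for which the solution set of (2.3), with $T$ the identity, is infinite and not closed, and $\sigma\mapsto P_{\mathbf K(\sigma)}f$ is discontinuous.*

*Proof.* Take $\hat\sigma=\sigma_{\rm in}=-I$ and $c=a$.

For (2.2), let $A$ be the identity and let $f$ be trace-free with $f-I\notin C_b$. Then $\sigma^d(t)=tf-I$ until this ray leaves $C_d$. The exit time is strictly increasing in $d$, so the fields $\sigma^d$ are distinct. Now apply Theorem 4.1.

For (2.3), take $f\notin C_b$ with $\operatorname{tr}f<0$. The fields $\sigma^d=P_{C_d}f$, $a\le d<b$, are distinct nonzero constants in the interior of $C_b$. None solves (2.3), because $\sigma^d+r(f-\sigma^d)\in\mathbf K(\sigma^d)$ for small $r>0$. Yet each is a limit of fixed points of $\sigma\mapsto P_{\mathbf K(\sigma)}f$. ∎

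**Remark 4.4.** Theorems 4.1 and 4.2 concern the stress formulation. They do not assert that the plastic strain is a function, which can fail even for associated laws [17]. Their solutions satisfy $G_d(\sigma)\le0$ with $d<b$, so they can approach the yield surface of Example 2.1 only at its vertex. The theorems do not cover rounded or capped cones, or zero dilatancy.

We now show that, in steady flow, strength is also lost with integrable strain rates and the pointwise flow rule. Here $\dot\sigma=0$ and $q=Ev$. Let $\mathcal Q$ be the convex cone generated by $M_a$. It is the polar of $C_a$, it contains $I$ in its interior, and $|q|\le\operatorname{tr}q/a$ on it. Let $LD_0(\Omega)$ be the closure of $C_c^\infty(\Omega;\mathbb R^n)$ in the norm $\|u\|_{L^1}+\|Eu\|_{L^1}$.

**Theorem 4.5.** *Let $0<a<b<1$. Suppose that $\bar\sigma\in C(\bar\Omega;\mathbb S)$ and $\bar v\in C^1(\bar\Omega;\mathbb R^n)$ satisfy*

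$$G_b(\bar\sigma)<0,\qquad E\bar v\in\operatorname{int}\mathcal Q,\qquad\bar\sigma:E\bar v>0\qquad\text{in }\Omega.$$

*Then, for every $\varepsilon>0$, there are $\sigma\in L^\infty(\Omega;\mathbb S)$ and $v\in\bar v+LD_0(\Omega)$ such that $\sigma-\bar\sigma$ lies in the closure of $Z_0(\Omega)$ in $H$, $\|\sigma-\bar\sigma\|_{L^1}<\varepsilon$, and $(\sigma,Ev)$ satisfies (2.4) almost everywhere.*

*Proof.* Fix $R>\sup|\bar\sigma|$. The set $O=\{\sigma:G_b(\sigma)<0,\ \sigma_{\min}>-R\}$ is bounded, open and convex. Put

$$\mathcal U=\{(\sigma,q):\ \sigma\in O,\ q\in\operatorname{int}\mathcal Q,\ \sigma:q>0\}.$$

If the extreme eigenvalues of $\sigma$ are simple, write $m(\sigma)=\nabla G_a(\sigma)\in M_a$. Let $\mathcal V_\eta$ be the open set of those $(\sigma,q)\in\mathcal U$ for which these eigenvalues are simple and

$$-G_b(\sigma)<\eta G_a(\sigma),\qquad q=\lambda m(\sigma)+r\ \text{ for some }\lambda>0\text{ with }(\sigma,r)\in\mathcal U,\ \operatorname{tr}r<\eta\operatorname{tr}q.$$

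A *splitting* replaces a state $w$ by the endpoints of a segment in $\mathcal U$, weighted so that their mean is $w$. The direction of the segment must have the form $(\tau,\xi\odot\zeta)$, with $\xi\ne0$ and $\tau\xi=0$. A *laminate* is the distribution obtained by finitely many splittings. The *mass* of a state is its weight times $\operatorname{tr}q$. Splittings preserve the total mass.

*Step 1. If $q\in\mathcal Q$ and $\sigma:q>0$, then $q$ is a finite positive combination of matrices $m\in M_a$ with $m:\sigma>0$.*

By Schur's majorization theorem, $\operatorname{conv}M_a$ consists of the matrices whose eigenvalue vector lies in the permutation polytope of $(1+a,0,\dots,0,a-1)$. The edges of this polytope are parallel to differences of coordinate vectors. So a point which is not a vertex can be moved slightly, both ways, along one such difference.

Consequently, a matrix in $\operatorname{conv}M_a\setminus M_a$ stays in $\operatorname{conv}M_a$ under all small trace-free perturbations of some $2\times2$ block in its eigenbasis. It is the centre of a two-dimensional disc in $\operatorname{conv}M_a$, so it is not extreme in any hyperplane section. Normalize $\operatorname{tr}q=2a$, and apply Minkowski's theorem to the section $\{q':\sigma:q'=\sigma:q\}$.

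*Step 2. For $(\sigma,q)\in\mathcal U$ and $\eta'>0$, there is a laminate with more than the fraction $1-\eta'$ of its mass in $\mathcal V_{\eta'}$, whose stress equals $\sigma$ with weight greater than $1-\eta'$.*

Write $(1-\delta)q=\sum_{i=1}^l\lambda_im_i$ as in Step 1, and put $r_i=\delta q+\sum_{h>i}\lambda_hm_h$. For $i=1,\dots,l$, split $(\sigma,r_{i-1})$ into $(\sigma,r_i)$ and $(\sigma,r_i+\lambda_im_i/\pi)$, with relative weights $1-\pi$ and $\pi$. We call this *peeling*.

Consider a peeled state $(\sigma,r+\Lambda m)$, where $\Lambda=\lambda_i/\pi$. With $\gamma=2(b-a)/(1+b)$, we have $0<m:\sigma\le G_a(\sigma)\le-\gamma\sigma_{\min}$. Choose $\sigma^*$ with $m(\sigma^*)=m$, with $m:\sigma^*=m:\sigma$, and with $\sigma^*_{\min}$ slightly below $-m:\sigma/\gamma$. Then

$$G_b(\sigma^*)=\frac{1+b}{1+a}\,(m:\sigma+\gamma\sigma^*_{\min}),$$

so $\sigma^*\in O$ and $-G_b(\sigma^*)<\eta'G_a(\sigma^*)$.

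Write $m=\xi\odot\zeta$. By (3.4), $\sigma$ is joined to $\sigma^*$ inside $O$ by a polygon whose steps lie in $V_\xi\cup V_\zeta$. Fix $\Lambda_0$ with $\Lambda_0\,m:\sigma>|r|\sup_{\sigma'\in O}|\sigma'|$. Then $(\sigma',r+\Lambda'm)\in\mathcal U$ whenever $\sigma'\in O$, $m:\sigma'=m:\sigma$ and $\Lambda'\ge\Lambda_0$. Take $\pi$ so small that $\Lambda>\Lambda_0$.

For each step $\tau$ of the polygon in turn, split the current state $(\sigma',r+\Lambda'm)$ into

$$\Big(\sigma'-\frac p{1-p}\tau,\ r+\Lambda_0m\Big)\quad\text{and}\quad\Big(\sigma'+\tau,\ r+\Big(\Lambda_0+\frac{\Lambda'-\Lambda_0}p\Big)m\Big),$$

with relative weights $1-p$ and $p$, where $p$ is small. Continue with the second state. The final state is $(\sigma^*,r+\Lambda^*m)$ with $\Lambda^*\ge\Lambda$. For small $\pi$ it lies in $\mathcal V_{\eta'}$, with remainder $r+\Lambda_0m$.

Since $\Lambda_0$ does not depend on $\pi$, all other states have total mass at most $\delta\operatorname{tr}q+O(\pi)$. The stress has changed with weight at most $l\pi$. It suffices to take $\delta$, and then $\pi$, small.

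*Step 3. Let $(\sigma,q)\in\mathcal V_\eta$ with $\eta<1/6$, and let $\eta'>0$. There is a laminate with more than the fraction $1-\eta'$ of its mass in $\mathcal V_{\eta'}$, whose mean deviations from $\sigma$ and $q$ are at most $C\eta$ and $C\eta\operatorname{tr}q$, where $C=C(n,a,R)$.*

Write $q=\lambda m(\sigma)+r$ as in the definition of $\mathcal V_\eta$. Peel off $(1-\delta)r$, reaching $(\sigma,\lambda m(\sigma)+\delta r)$ with weight at least $1-\eta$. Let $e$ be a unit eigenvector for $\sigma_{\max}$. Keeping the strain rate fixed, split the stress into $\sigma+t_\pm e\otimes e$, where

$$t_+=-\frac{1-\delta}{1+b}G_b(\sigma),\qquad t_-=-\tfrac14G_a(\sigma).$$

The stresses $\sigma'$ on this segment lie in $O$, because $G_a(\sigma)\le\sigma_{\max}-\sigma_{\min}$. They also satisfy $m(\sigma):\sigma'\ge G_a(\sigma)/2$. So the segment lies in $\mathcal U$ for small $\delta$.

For small $\delta$, the state with $t_+$ lies in $\mathcal V_{\eta'}$, with remainder $\sqrt\delta\,\lambda m(\sigma)+\delta r$. Its weight is at least $1-5\eta$. Its components are within $C\eta$ of $\sigma$ and within $\eta\operatorname{tr}q/a$ of $q$. The other states have total mass at most $6\eta\operatorname{tr}q$, and we apply Step 2 to each of them. The bounds follow because $O$ is bounded and $|q'|\le\operatorname{tr}q'/a$ on $\mathcal Q$.

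*Step 4. Iteration.*

By repeated use of Lemma 3.4, a laminate of $w$ can be realized in any cube by a smooth, compactly supported perturbation $(z,Eu)$ of $w$, with $\operatorname{div}z=0$. All values lie as near as we wish to the splitting segments, and their distribution is as near as we wish to the laminate. Since $\mathcal U$ and $\mathcal V_{\eta'}$ are open, the constant $w$ may be replaced by a continuous field on any sufficiently small cube. By Vitali's theorem, finitely many disjoint such cubes cover any open subset of $\Omega$ up to arbitrarily small measure.

Let $\eta_k=2^{-k}\eta_0$ with $\eta_0$ small, and let $J=\int\operatorname{tr}E\bar v$. Starting from $(\bar\sigma,E\bar v)$, we construct continuous pairs $(\sigma_k,q_k)=(\sigma_k,Ev_k)$, $k\ge1$, with values in $\mathcal U$. They satisfy $\int\operatorname{tr}q_k=J$ and

$$\int_{\{(\sigma_k,q_k)\notin\mathcal V_{\eta_k}\}}\operatorname{tr}q_k\le2\eta_kJ.$$

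The first pair comes from Step 2. To pass from $k$ to $k+1$, use Step 3 on nearly all of the open set where $(\sigma_k,q_k)\in\mathcal V_{\eta_k}$. Use Step 2 on the remaining region, which carries mass at most $3\eta_kJ$. Then

$$\|\sigma_1-\bar\sigma\|_{L^1}\le C\eta_0,\qquad\|\sigma_{k+1}-\sigma_k\|_{L^1}+\|q_{k+1}-q_k\|_{L^1}\le C\eta_k.$$

Thus $\sigma_k\to\sigma$ in $L^1$, and also in $H$ since $O$ is bounded. By Poincaré's inequality in each coordinate, $v_k-\bar v\to v-\bar v$ in $LD_0(\Omega)$.

On $C_b\times\mathcal Q$, the function

$$W(\sigma,q)=\frac{\operatorname{tr}q}{2a}\big(G_a(\sigma)-G_b(\sigma)\big)-\sigma:q$$

is nonnegative, and it vanishes exactly when (2.4) holds. We have $W\le C\operatorname{tr}q$ on $\mathcal U$ and $W\le C\eta\operatorname{tr}q$ on $\mathcal V_\eta$. Hence $\int W(\sigma_k,q_k)\to0$, and Fatou's lemma gives $W(\sigma,Ev)=0$ a.e. ∎

**Corollary 4.6.** *Let $\bar\sigma$ be a constant stress with $G_b(\bar\sigma)<0<G_a(\bar\sigma)$. On every bounded domain there is a steady flow, with bounded divergence-free stress and nonzero integrable strain rate, which satisfies (2.4) almost everywhere and has the same boundary traction as $\bar\sigma$.*

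*Proof.* Choose $m\in M_a$ with $m:\bar\sigma>0$. Apply Theorem 4.5 with $\bar v(x)=(m+\delta I)x$ for small $\delta>0$. ∎

**Remark 4.7.** Radenkovic's lower bound [15] guarantees safety for a homogeneous load when $G_a(\bar\sigma)<0$. Corollary 4.6 shows that no larger friction angle can replace the dilatancy angle in this bound.
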